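# Recovering a Small, Linearly Separable Minority from an Unskewed Majority: A Polynomial-Time Algorithm and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehghankar and Asudeh proposed discovering unknown minority groups in the tails of highly skewed projections. Their exact search is exponential in the dimension, and it is not guaranteed to return the group. We give an algorithm that runs in polynomial time and provably returns it.

Suppose the majority has zero third central moment in every direction, and a hyperplane separates it from a minority of relative size $p<1/3$. If the minority begins more than $2/\sqrt{1-3p}$ standard deviations from the majority's mean, our algorithm recovers it exactly, without labels. The threshold is sharp for rational $p\le 1/5$: at equality, no algorithm can identify the group.

For samples from any centrally symmetric majority, the same threshold lets us learn the hyperplane. The error is controlled by the sample size and the mass near the hyperplane, and no moment condition is needed in other directions. As a consequence, we can locate an unknown halfspace that is missing from a symmetric population, if it lies more than two standard deviations from the center. An extension handles non-linear boundaries and several sufficiently small groups.

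## 1 Introduction

A dataset cannot be audited for a group that nobody has identified. Dehghankar and Asudeh [1] formalized this difficulty as *Minoria mining*: finding groups that are under-represented and under-performing when neither the grouping attributes nor the groups of interest are known.

> **Example 1.** A hospital releases records with hundreds of measurements and no demographic columns. One percent of the patients belong to a community that differs from the rest along an unknown combination of the measurements, beginning 2.1 standard deviations from the majority's mean. The hospital wants to find these patients and check whether its models fail on them.

The approach of [1] is to rank projections by Pearson's median skewness and test the model on the tails of the best ones. It targets groups that are (almost) linearly separable, and it leaves two questions open. First, when does skew determine the group? Second, can the group be found in high dimension? The exact algorithm of [1] takes $O(dn^d)$ time, and its faster alternatives are heuristics.

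### 1.1 Technical Contributions

We replace the search over directions with a different objective: *delete as few points as possible so that no direction is skewed*.

To see the difference, take fifty points at $-1$, fifty at $+1$, and one minority point at $3$. The median is $1$ and the mean is near $0$, so the direction of largest median skewness points away from the minority. In contrast, the minority point is the only point whose deletion makes the third central moment vanish.

The new objective is not convex, because each deletion moves the mean. We show that a linear programming relaxation nevertheless solves it under the assumptions below.

**Summary of contributions.**

- *Exact recovery (Theorem 2).* Suppose the majority is unskewed, and the minority is linearly separable and begins more than $2/\sqrt{1-3p}$ standard deviations out. Then the minority is recovered exactly in time polynomial in $n$ and $d$. In Example 1 the threshold is below $2.04$.
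- *Sharpness (Theorem 3).* For rational $p\le1/5$, recovery is impossible at the threshold.
- *Sampled data (Theorem 5).* For a centrally symmetric majority with unknown center, the same threshold suffices to learn the halfspace. With constant slack in the threshold and a constant margin, error $\varepsilon$ takes $O(d^3/\varepsilon^2)$ samples. The majority may be multimodal, and heavy-tailed in other directions. Slight overlap is tolerated.
- *Missing groups (Corollary 6).* An unknown halfspace truncation of any symmetric distribution can be learned if it lies beyond two standard deviations and little mass is near its boundary.
- *Non-linear boundaries (Theorem 7, Corollary 8).* For a symmetric majority, higher odd moments recover sufficiently small groups that a polynomial separates with a gap.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. All constants in $O(\cdot)$ are absolute. Running times refer to rational inputs and are also polynomial in their bit length.

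**Data Model.** A dataset $\mathcal D$ consists of feature vectors $t_1,\dots,t_n\in\mathbb R^d$, with repetitions allowed. A set of points is *unskewed* if each of its linear projections has zero third central moment. A distribution is *symmetric about $c$* if it is invariant under $x\mapsto 2c-x$.

**Group Membership.** A hidden set $G\subset[n]$ is the minority, and its complement is the majority. The algorithm sees only $\mathcal D$.

**Uniform Convergence.** We use the following standard bound [2]. Take $n$ independent samples and a class of sets of VC dimension $V\ge1$. With probability at least $1-\beta$, every set in the class has empirical frequency within $O(\sqrt{(V+\ln(1/\beta))/n})$ of its probability. Halfspaces in $\mathbb R^D$ have $V=D+1$.

### 2.1 Problem Definition

> **Problem 1 (Minority Recovery).** Given $\mathcal D$, find $G$. If the data are sampled, find a classifier that predicts membership with small error.

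The under-performance test of [1] can then be applied to the output. Suppose a model has losses in $[0,1]$, the minority has mass $p$, and the classifier has error $\varepsilon p$ with $\varepsilon<1$. Then the expected losses on the predicted and true groups differ by at most $\varepsilon$.

## 3 Geometric Interpretation

### 3.1 The Polytope of Deletions

The uniform distributions on $M$ of the $n$ points are the vertices of

$$W_M=\Big\{\pi\in\mathbb R^n:\ \sum_i\pi_i=1,\ \ 0\le\pi_i\le 1/M\Big\}.$$

A weighting $\pi$ has mean $\mu_\pi=\sum_i\pi_it_i$ and central moment tensors

$$T_k(\pi)=\sum_i\pi_i(t_i-\mu_\pi)^{\otimes k}.$$

We treat polynomials in $\pi$ as functions on the hyperplane $\sum_i\pi_i=1$. To linearize the equation $T_k(\pi)=0$, we use the relaxation of Sherali and Adams [3].

> **Definition 1.** A *level-$L$ pseudo-expectation* on $W_M$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $L$. It satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on every product of at most $L$ of the functions $\pi_i$ and $1/M-\pi_i$.

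Evaluation at a point of $W_M$ is an example. We call an affine function a *nonnegative form* if it is nonnegative on $W_M$. By Farkas' lemma, such a function is a nonnegative combination of $1$, the $\pi_i$, and the $1/M-\pi_i$. This gives the following property.

**Property 1.** A level-$L$ pseudo-expectation on $W_M$ is nonnegative on every product of at most $L$ nonnegative forms. In particular, it is also a pseudo-expectation on $W_{M'}$ for every $M'\le M$.

### 3.2 The Exchange Inequality

We first explain the constant 2 informally. Take a distribution on the line with mean $0$ and variance $1$. Moving a little mass from $x$ to $x'$ changes its third central moment at rate $h(x')-h(x)$, where $h(x)=x^3-3x$. Since

$$h(x)-2=(x-2)(x+1)^2,$$

this rate is positive whenever $x'>\max(x,2)$. So exchanging majority points for minority points beyond 2 creates skew.

The next lemma extends this to exchanges of any size, and to pseudo-expectations. Let $u_1,\dots,u_n$ be real numbers, and let $I=\{i:u_i\le0\}$. Fix $M$ with $2n/3<M<n$ and $M\le|I|$. Define the constants

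$$q=1-\frac Mn,\qquad s_j=\frac1M\sum_{i\in I}u_i^j,$$

$$\Delta=-s_1,\qquad v=s_2-s_1^2,\qquad \kappa=s_3-3s_1s_2+2s_1^3 .$$

Define the nonnegative forms

$$\omega_i=\begin{cases}1/M-\pi_i,& i\in I,\\ \pi_i,& i\notin I,\end{cases}\qquad\qquad \delta=\sum_i\omega_i|u_i|. \tag{1}$$

Finally, let $K(\pi)$ be the third central moment of the $u_i$ under $\pi$.

> **Lemma 1.** Every level-6 pseudo-expectation on $W_M$ satisfies
> $$\tilde{\mathbb E}K\ \ge\ \kappa+\tfrac34\big((1-3q)\Delta^2-4v\big)\,\tilde{\mathbb E}\delta .$$

*Proof.* Let $\Psi=K-\kappa-\frac34((1-3q)\Delta^2-4v)\delta$. We write $\Psi$ as a nonnegative combination of products of six nonnegative forms. The lemma then follows from Property 1.

*Step 1: expansion.* We have $\sum_i\pi_iu_i^j=s_j+e_j$, where

$$e_j=\sum_{i\notin I}\omega_iu_i^j-\sum_{i\in I}\omega_iu_i^j .$$

Note that $e_1=\delta$. Expanding $K=(s_3+e_3)-3(s_1+e_1)(s_2+e_2)+2(s_1+e_1)^3$ gives

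$$K=\kappa+e_3+3(\Delta-\delta)e_2+3(\Delta^2-v)\delta-6\Delta\delta^2+2\delta^3 .$$

Put $m=n/M-1\in(0,\frac12)$ and $r=\frac{3\Delta}{2(1+m)}\ge0$. Then $\frac94(1+q)\Delta^2=(1+m)(1+2m)r^2$, so

$$\Psi=e_3+\big(2(1+m)r-3\delta\big)e_2+(1+m)(1+2m)r^2\delta-4(1+m)r\delta^2+2\delta^3. \tag{2}$$

*Step 2: writing $\Psi$ as an average.* On $W_M$ we have

$$\sum_{i\in I}\omega_i\le\sum_{i\in[n]}\Big(\frac1M-\pi_i\Big)=m,\qquad \sum_{i\notin I}\omega_i\le\frac{n-|I|}M\le m .$$

Let $a$ take the value $|u_i|$ with weight $\omega_i/m$ for each $i\in I$, and the value $0$ with the remaining weight. Define $b$ in the same way from the indices outside $I$. All these weights are nonnegative forms.

Let $\operatorname{Av}$ denote the average over six variables $a_1,a_2,a_3,b_1,b_2,b_3$ under the product of these weights. Put $y_j=a_j+b_j\ge0$. Since $e_j=m\operatorname{Av}[b_1^j-(-a_1)^j]$,

$$\delta=m\operatorname{Av}[y_1],\qquad e_2=m\operatorname{Av}[y_1(2b_1-y_1)],\qquad e_3=m\operatorname{Av}[y_1(y_1^2-3y_1b_1+3b_1^2)].$$

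With $\bar y=(y_2+y_3)/2$, equation (2) becomes $\Psi=m\operatorname{Av}[y_1\Phi_0]$, where

$$\begin{aligned}\Phi_0={}&y_1^2-3y_1b_1+3b_1^2+\big(2(1+m)r-3m\bar y\big)(2b_1-y_1)\\&+(1+m)(1+2m)r^2-4m(1+m)r\bar y+2m^2y_2y_3 .\end{aligned}$$

Set

$$\Phi=\Phi_0+m\Big(\frac{y_2^2+y_3^2}2-y_1\bar y\Big).$$

By symmetry, $\operatorname{Av}[y_1y_j^2]=\operatorname{Av}[y_1^2y_j]$ as polynomials in $\pi$. Hence $\Psi=m\operatorname{Av}[y_1\Phi]$ as well.

*Step 3: nonnegativity.* Put $x_j=y_j-r$ and $\bar x=\bar y-r$. Substituting gives

$$\begin{aligned}\Phi&=x_1^2+2mx_1\bar x+m\frac{x_2^2+x_3^2}2+2m^2x_2x_3+3b_1^2-3b_1x_1-6mb_1\bar x+(1-2m)rb_1\\&=\Big(x_1+m\bar x-\frac32b_1\Big)^2+3\Big(\frac{b_1}2-m\bar x\Big)^2+(1-2m)\Big(m\frac{x_2^2+x_3^2}2+rb_1\Big).\end{aligned}$$

This is nonnegative because $m<\frac12$ and $r,b_1\ge0$. So every term of $m\operatorname{Av}[y_1\Phi]$ is a nonnegative number times a product of six nonnegative forms. ∎

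## 4 Minoria Mining in Any Dimension

### 4.1 The Unskew Algorithm

For odd $k\ge3$, let $\mathrm{LP}_k(M)$ ask for a level-$(k+3)$ pseudo-expectation on $W_M$ with $\tilde{\mathbb E}T_k=0$. It is feasible for $M=1$, by evaluation at a point mass. We use $k=3$ until Section 6.

> **Algorithm 1.** Unskew$(\mathcal D,k)$
>
> 1. Find the largest $\hat M\in[n]$ for which $\mathrm{LP}_k(\hat M)$ is feasible, and a solution $\tilde{\mathbb E}$.
> 2. Set $\hat G=\{i:\tilde{\mathbb E}\pi_i<1/(2n)\}$. Let $\chi_i=1$ for $i\in\hat G$ and $\chi_i=-1$ otherwise.
> 3. Find an affine function $\hat g$ minimizing $\operatorname{hinge}(g)=\frac1n\sum_i(1-\chi_ig(t_i))_+$.
> 4. Return $\hat G$ and the halfspace $\{\hat g>0\}$.

*Complexity Analysis.* The algorithm solves at most $n+1$ linear programs, each of size $(nd)^{O(k)}$. For $k=3$ its running time is a fixed polynomial in $n$ and $d$. It is not given $p$, the majority's center, or a scale.

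### 4.2 Exact Recovery

> **Theorem 2.** Suppose $|G|=pn>0$, the majority is unskewed, and some direction $f$ satisfies
> $$\max_{i\notin G}f^\top t_i<\min_{i\in G}f^\top t_i .$$
> In the projection on $f$, let $\sigma^2$ be the majority's variance, and let $\Delta_0$ be the distance from the majority's mean to the nearest minority point. If
> $$(1-3p)\Delta_0^2>4\sigma^2, \tag{3}$$
> then Unskew$(\mathcal D,3)$ returns $\hat G=G$.

*Proof.* Choose $\theta$ slightly below $\min_{i\in G}f^\top t_i$ and put $u_i=f^\top t_i-\theta$. Then $I$ is the majority and no $u_i$ is zero.

Take $M=|I|$, which exceeds $2n/3$ by (3). In Lemma 1 we then have $q=p$, $v=\sigma^2$ and $\kappa=0$. If $\theta$ is close enough to the minimum, we also have $(1-3p)\Delta^2>4\sigma^2$.

The uniform weighting on the majority has $T_3=0$, so $\hat M\ge M$. By Property 1, the computed $\tilde{\mathbb E}$ is a pseudo-expectation on $W_M$. Since $K=\langle T_3,f^{\otimes3}\rangle$, we have $\tilde{\mathbb E}K=0$.

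Lemma 1 now forces $\tilde{\mathbb E}\delta=0$, and so $\tilde{\mathbb E}\omega_i=0$ for every $i$. Thus $\tilde{\mathbb E}\pi_i$ equals $0$ on $G$ and $1/M$ elsewhere. ∎

### 4.3 Sharpness of the Threshold

> **Theorem 3.** For every rational $p\in(0,1/5]$, some planar dataset has three disjoint groups, each satisfying the hypotheses of Theorem 2 with equality in (3). If the minority is chosen uniformly among them, no algorithm returns it with probability above $1/3$.

*Proof.* Identify the plane with $\mathbb C$. Place $pn$ points at each cube root of unity; these are the three groups. Put

$$\alpha_2=\frac{1-2p}{2(1-p)},\qquad \alpha_3=\frac{p(2-p)}{(1-p)^2}.$$

The other $(1-3p)n$ points form a core, for a suitably divisible $n$.

- If $\alpha_3^2\le\alpha_2^3$, spread the core evenly over the solutions of $|z|^2=\alpha_2$ and $\operatorname{Re}z^3=-\alpha_3$.
- Otherwise, spread the rational fraction $\alpha_2^3/\alpha_3^2$ of the core evenly over the solutions of $z^3=-(\alpha_3/\alpha_2)^3$. Place the rest at $0$.

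In both cases, $|z|^2$ has mean $\alpha_2$ on the core and $z^3$ has mean $-\alpha_3$. Every core point has $\operatorname{Re}z<1$, because $\alpha_2<1$ and $\alpha_3/(2\alpha_2)\le3/4$. So the group at $1$ is linearly separable from the rest. The dataset is invariant under rotation by $120^\circ$, so it suffices to check this group.

Let $m=p/(1-p)$ and $s=(1+2m)/4$. Over the whole dataset, the means of $|z|^2$ and $z^3$ are

$$3p+(1-3p)\alpha_2=2s\qquad\text{and}\qquad 3p-(1-3p)\alpha_3=4ms .$$

By the rotational symmetry, the projection at angle $\varphi$ has first three moments $0$, $s$ and $ms\cos3\varphi$. Write $w=\cos\varphi$. After deleting the group at $1$, these moments become

$$-mw,\qquad (1+m)s-mw^2,\qquad (1+m)ms(4w^3-3w)-mw^3 .$$

The third central moment is therefore $mw^3\big(4s(1+m)-1-3m-2m^2\big)=0$. So the remaining points are unskewed.

At $\varphi=0$ we get $\Delta_0=1+m$ and $\sigma^2=(1+m)(1-2m)/4$. Since $1-3p=(1-2m)/(1+m)$, equality holds in (3). ∎

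## 5 Generalization to Sampled Data

Now the points are drawn independently. With probability $p$, a point is a minority point drawn from $Q$. Otherwise it is a majority point drawn from $P$, which is symmetric about an unknown center $c$.

Let $N$ be the number of majority points. For a failure probability $\beta$, put

$$\eta_k=\sqrt{\big(d^k+\ln(1/\beta)\big)/n}.$$

Union bounds over a constant number of events are absorbed into the constants.

### 5.1 Balancing a Symmetric Sample

A sample from $P$ is usually skewed, and $P$ need not have any moments. Still, a small fractional deletion removes the skew exactly.

> **Lemma 4.** Let $k$ be odd. With probability at least $1-\beta$, there are weights $a_i\in[0,1]$ on the majority points such that
> $$\sum_i a_i\ge N-O(\eta_kn),\qquad \sum_ia_i(t_i-c)=0,\qquad \sum_ia_i(t_i-c)^{\otimes k}=0 .$$

*Proof.* Condition on the memberships. For majority points let $\phi_i=(t_i-c,(t_i-c)^{\otimes k})$. These vectors are independent and identically distributed, symmetric about $0$, and of dimension at most $2d^k$.

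By uniform convergence, there is a bound $E=O(\eta_kn)$ such that, for all $w$ and $s$,

$$\#\{i:w^\top\phi_i>s\}-\#\{i:w^\top\phi_i<-s\}\le E .$$

Integrating over $s\in[0,1]$ gives $\sum_i\operatorname{clip}(w^\top\phi_i)\le E$, where clip is the projection onto $[-1,1]$. By linear programming duality and the inequality $(1-x)_+\ge1-\operatorname{clip}(x)$,

$$\max\Big\{\sum_ia_i:\ a\in[0,1]^N,\ \sum_ia_i\phi_i=0\Big\}=\min_w\sum_i(1-w^\top\phi_i)_+\ge N-E .\qquad∎$$

Put $M_0=\lfloor\sum_ia_i\rfloor$. If $M_0\ge1$, the normalized weighting $\pi^*=a/\sum_ia_i$ lies in $W_{M_0}$, has mean $c$, and satisfies $T_k(\pi^*)=0$. Hence

$$\hat M\ge M_0\ge N-O(\eta_kn). \tag{4}$$

### 5.2 Learning the Halfspace

Fix a score $z(x)=f^\top(x-c)$, scaled so that the intended boundary is $z=1$. Call a point *misplaced* if it is a majority point with $|z|>1$ or a minority point with $z\le1$. Define

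$$\xi=\frac1n\sum_{i\text{ misplaced}}(1+|z(t_i)|)^3,\qquad \operatorname{band}(\gamma)=\Pr\big[\,|z-1|<\gamma\,\big].$$

If $z\le1$ under $P$ and $z>1$ under $Q$, then $\xi=0$ almost surely, by the symmetry of $P$.

> **Theorem 5.** Suppose $P$ is symmetric and $\lambda:=1-3p-4\,\mathbb E_Pz^2>0$. With probability at least $1-\beta$, the following holds for all $\gamma\in(0,1]$. The halfspace returned by Unskew$(\mathcal D,3)$ mispredicts the membership of a fresh point with probability at most
> $$4\operatorname{band}(\gamma)+O\Big(\frac{\eta_3+\xi}{\lambda\gamma}\Big).$$

The condition $\lambda>0$ is (3) with $\Delta_0=1$. For separable groups with $\operatorname{band}(\gamma)=0$, error $\varepsilon$ takes $O\big((d^3+\ln(1/\beta))/(\lambda\gamma\varepsilon)^2\big)$ samples.

*Proof.* Put $\epsilon=\eta_3+\xi$. We may assume that $\epsilon/\lambda$ is below a small absolute constant, since otherwise the bound is trivial.

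*Step 1: applying the exchange inequality.* Let $u_i=z(t_i)-1$ and $I=\{i:u_i\le0\}$. Let $\tilde z=z\cdot\mathbf 1[|z|\le1]$. Under $P$, this variable is symmetric about $0$ with variance at most $\mathbb E_Pz^2$. For $j=0,1,2,3$,

$$\frac1n\sum_{i\in I}u_i^j=\frac1n\sum_{i\notin G}(\tilde z(t_i)-1)^j+O(\xi)=(1-p)\,\mathbb E_P(\tilde z-1)^j+O(\epsilon).$$

The first equality holds because the two sums differ only at misplaced points. The second is Hoeffding's inequality.

Take $M=\min(\hat M,|I|,n-1)$. The case $j=0$ and (4) give $M/n=1-p+O(\epsilon)$. Since $1-3p\ge\lambda$, we have $M>2n/3$. Also $s_j=\mathbb E_P(\tilde z-1)^j+O(\epsilon)$, so

$$q=p+O(\epsilon),\qquad\Delta=1+O(\epsilon),\qquad v\le\mathbb E_Pz^2+O(\epsilon),\qquad\kappa=O(\epsilon).$$

Thus $(1-3q)\Delta^2-4v\ge\lambda/2$. Since $\tilde{\mathbb E}K=0$, Lemma 1 gives $\tilde{\mathbb E}\delta=O(\epsilon/\lambda)$.

*Step 2: rounding.* Call $i$ *wrong* if $i\in I\cap\hat G$ or $i\notin I\cup\hat G$. By (1), each wrong index has $\tilde{\mathbb E}\omega_i\ge1/(2n)$. Therefore

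$$\frac1n\sum_{i\text{ wrong}}|u_i|\le2\,\tilde{\mathbb E}\delta=O(\epsilon/\lambda).$$

*Step 3: fitting the halfspace.* Consider $g_0=(z-1)/\gamma$. A point with $|u_i|<\gamma$ has hinge loss at most $2$. Any other point has loss at most $2|u_i|/\gamma$ if it is wrong, and loss $0$ otherwise. Uniform convergence for intervals gives

$$\operatorname{hinge}(\hat g)\le\operatorname{hinge}(g_0)\le2\operatorname{band}(\gamma)+O\big(\epsilon/(\lambda\gamma)\big).$$

Hinge loss bounds the fraction of disagreements with $\chi$. So $\{\hat g>0\}$ and $\{g_0>0\}$ disagree on at most a $2\operatorname{hinge}(g_0)$ fraction of the sample. The halfspace $\{g_0>0\}$ errs only at misplaced points, which form at most a $\xi$ fraction. Passing from sample error to true error costs $O(\eta_3)$, by uniform convergence. ∎

### 5.3 Groups That Are Missing Altogether

An under-represented group may have no records at all. In a symmetric population, its mirror image then plays the role of a minority.

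> **Corollary 6.** Let $R$ be symmetric about $c$, and suppose $\lambda_0:=1-4\,\mathbb E_Rz^2>0$. The samples come from $R$ conditioned on avoiding the unknown halfspace $H=\{z<-1\}$. Suppose that, for some $\gamma\in(0,1]$,
> $$R(|z+1|<\gamma)\le\varepsilon\qquad\text{and}\qquad n\ge\frac{d^3+\ln(1/\beta)}{(\lambda_0\gamma\varepsilon)^2}.$$
> Given $\varepsilon$, one can find in polynomial time a halfspace $\hat H$ with $R(\hat H\triangle H)=O(\varepsilon)$, with probability at least $1-\beta$.

*Proof.* A prime denotes reflection in $c$, so $H'=\{z>1\}$. Let $a=R(H)$. The samples follow our model with

$$P=R(\cdot\mid|z|\le1),\qquad Q=R(\cdot\mid H'),\qquad p=a/(1-a).$$

From $\mathbb E_Rz^2\ge(1-2a)\mathbb E_Pz^2+2a$ we get $a<1/8$ and

$$4\,\mathbb E_Pz^2\le1-\frac{6a+\lambda_0}{1-2a}\le1-3p-\lambda_0 .$$

So Theorem 5 applies with $\lambda\ge\lambda_0$ and $\xi=0$. It yields $S=\{\hat g>0\}$ with error at most $\varepsilon_1=C\varepsilon$, for a large absolute constant $C$. In particular, $R((S\triangle H')\setminus H)\le\varepsilon_1$. We may assume $\varepsilon_1<1/4$.

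If $c$ were in $S$, then $P(S)\ge1/2$ and the error would exceed $1/4$. So $c\notin S$, and $S$ is disjoint from $S'$. It follows that

$$R(S\cap H)=R(S'\cap H')\le R(H'\setminus S)\le\varepsilon_1 .$$

Hence $R(S'\triangle H)=R(S\triangle H')\le2\varepsilon_1$.

Return $\hat H=\{\hat g<\theta\}$, where $\theta$ is the largest value for which this set contains at most $3\varepsilon_1n$ samples. The set $S'=\{\hat g<2\hat g(c)\}$ has sampling probability at most $\frac{16}7\varepsilon_1$. Since $\eta_3\le\varepsilon$ and $C$ is large, uniform convergence gives $\hat H\supseteq S'$ and $R(\hat H\setminus H)\le4\varepsilon_1$. Thus $R(\hat H\triangle H)\le6\varepsilon_1$. ∎

## 6 Non-linear Projections and Several Groups

Non-linear projections are left as future work in [1]. We treat them by raising $k$, in the sampling model of Section 5.

Let $\|\cdot\|$ be a seminorm. Let $F$ be a symmetric $k$-linear form with $|F(x_1,\dots,x_k)|\le\prod_j\|x_j\|$, and write $F(x)=F(x,\dots,x)$. The algorithm knows neither of them.

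> **Theorem 7.** Let $k\ge3$ be odd and $\rho\in(0,1]$. Suppose $P$ is symmetric about $c$ and supported on $\|x-c\|\le1$. Suppose that, almost surely under $Q$,
> $$F(x-c)\ge\rho\|x-c\|^k\qquad\text{and}\qquad\|x-c\|^{k-1}\ge20k/\rho .$$
> Suppose also that $p\le\rho/(100k)$ and $\eta_k\le c_0\rho/k$, where $c_0>0$ is a small absolute constant. Then, with probability at least $1-\beta$, Unskew$(\mathcal D,k)$ returns $\hat G$ with $|\hat G\triangle G|=O(\eta_kn)$.

*Proof.* The program is translation invariant, so take $c=0$. Use $M=M_0$ and $\pi^*$ from Section 5.1.

*Step 1: dominating forms.* In this proof, let $\omega_i=\pi_i$ for $i\in G$ and $\omega_i=2/M-\pi_i-\pi_i^*$ otherwise. Then $\omega_i\pm(\pi_i-\pi_i^*)$ are nonnegative forms. Put

$$B=\sum_{i\in G}\pi_i,\qquad e=2(N/M-1),\qquad y_i=\max(1,\|t_i\|),\qquad Y_j=\sum_i\omega_iy_i^j .$$

We have $e=O(\eta_k)$ and $\sum_{i\notin G}\omega_i=e+B$. So $Y_0\le m:=e+2(n-N)/M$ on $W_M$. By Hoeffding's inequality and the hypotheses,

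$$m\le\frac{2p}{1-p}+O(\eta_k)\le\frac\rho{32k}.$$

For $a,b\ge0$ we have the identity

$$mY_{a+b}-Y_aY_b=(m-Y_0)Y_{a+b}+\tfrac12\sum_{i,l}\omega_i\omega_l(y_i^a-y_l^a)(y_i^b-y_l^b).$$

The right side is a nonnegative combination of products of two nonnegative forms. Using this repeatedly gives, for $1\le j\le k$,

$$\tilde{\mathbb E}[Y_1^j]\le m^{j-1}\tilde{\mathbb E}Y_j,\qquad \tilde{\mathbb E}[Y_1^jY_{k-j}]\le m^j\tilde{\mathbb E}Y_k. \tag{5}$$

*Step 2: the effect of the moving mean.* Let

$$A_j=\sum_i\pi_iF(t_i,\dots,t_i,\mu_\pi,\dots,\mu_\pi),$$

with $j$ copies of $\mu_\pi$. The constraint $\tilde{\mathbb E}T_k=0$ implies $\sum_{j=0}^k(-1)^j\binom kj\tilde{\mathbb E}A_j=0$.

Substitute $\mu_\pi=\sum_l(\pi_l-\pi_l^*)t_l$. Each $\pi_l-\pi_l^*$ is the difference of two nonnegative forms whose sum is $\omega_l$. Moreover, $\sum_i\pi_iy_i^{k-j}\le1+Y_{k-j}$ on $W_M$. So for $j\ge1$, by (5),

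$$|\tilde{\mathbb E}A_j|\le\tilde{\mathbb E}\big[Y_1^j(1+Y_{k-j})\big]\le m^{j-1}\tilde{\mathbb E}Y_j+m^j\tilde{\mathbb E}Y_k .$$

Since $km\le1/32$, we have $(1+m)^k\le1+2km\le2$. For $y\ge1$, the bound $\binom kj\le k\binom{k-1}{j-1}$ and convexity give

$$\sum_{j=1}^k\binom kjm^{j-1}y^j\le ky(1+my)^{k-1}\le k(1+m)^{k-2}(y+my^k).$$

Summing over $j$ therefore yields

$$\tilde{\mathbb E}A_0\le2k\,\tilde{\mathbb E}Y_1+4km\,\tilde{\mathbb E}Y_k. \tag{6}$$

*Step 3: the minority receives little weight.* Let $Z_j=\tilde{\mathbb E}\sum_{i\in G}\pi_iy_i^j$. By the assumption on $Q$,

$$\tilde{\mathbb E}B\le Z_1\le\frac{\rho Z_k}{20k}.$$

Also $\tilde{\mathbb E}Y_j\le e+2Z_j$. Because $A_0=\sum_i(\pi_i-\pi_i^*)F(t_i)$, we have $\tilde{\mathbb E}A_0\ge\rho Z_k-e-Z_1$. Combining these with (6),

$$\rho Z_k\le3ke+5kZ_1+8kmZ_k\le3ke+\rho Z_k/2 .$$

Thus $\rho Z_k\le6ke$, and so $\tilde{\mathbb E}B\le e$.

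Each index in $\hat G\triangle G$ contributes at least $1/(2n)$ to the following sum of nonnegative terms:

$$\sum_{i\in G}\tilde{\mathbb E}\pi_i+\sum_{i\notin G}\Big(\frac1M-\tilde{\mathbb E}\pi_i\Big)=2\,\tilde{\mathbb E}B+\frac e2 .$$

Hence $|\hat G\triangle G|\le5en$. ∎

> **Corollary 8.** Let $P$ be symmetric about $c$, let $\gamma\in(0,1]$, and let $z_j=f_j^\top(x-c)$ for $j\in[\ell]$. Suppose majority points have all $|z_j|\le1$. Suppose minority points have all $z_j\ge-1$ and some $z_j\ge1+\gamma$.
>
> Let $k=O(\gamma^{-1}\log(2\ell/\gamma))$ be the least odd integer $k\ge3$ with $(1+\gamma)^{k-1}\ge40k\ell$. If $p\le1/(200k)$ and $\eta_k\le c_0/(2k)$, then Unskew$(\mathcal D,k)$ achieves $|\hat G\triangle G|=O(\eta_kn)$ with probability at least $1-\beta$.

*Proof.* Take $c=0$, and define

$$\|x\|^k=\frac1\ell\sum_j|f_j^\top x|^k,\qquad F(x_1,\dots,x_k)=\frac1\ell\sum_j\prod_{a=1}^kf_j^\top x_a .$$

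Hölder's inequality gives the required bound on $F$, and majority points have $\|x\|\le1$. Minority points have $\|x\|^{k-1}\ge(1+\gamma)^{k-1}/\ell\ge40k$ and $F(x)\ge\|x\|^k-2\ge\|x\|^k/2$. Apply Theorem 7 with $\rho=1/2$. ∎

For fixed $\gamma$ and $\ell$, this recovers the union of the groups in polynomial time, with no condition on the variance.

The restriction on $p$ is necessary up to the logarithmic factor. In the uniform distribution on $\{0,\dots,J\}$, either endpoint can be the minority. In both cases $p=1/(J+1)$ and $\gamma=2/(J-1)$.

## 7 Related Work

The problem, and the idea that skew signals a hidden minority, come from [1]. That paper optimizes skew but proves no recovery guarantee.

Skewness is known to reveal the discriminant direction in imbalanced mixtures of two Gaussian or symmetric components with a common covariance [4, 5]. Eppert et al. [6] recover an imbalanced two-point projection planted among Gaussian directions. Cao and Vempala [7] learn a halfspace without labels when a band is removed from an affine image of a product of symmetric log-concave distributions. Their model is incomparable to ours. They need no distance threshold, while we need no independence, no log-concavity, and no model for the minority beyond its position.

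Lee et al. [8] use the third central moment to learn the halfspace that truncates a Gaussian, and Liu et al. [9] obtain optimal sample complexity for that model. Corollary 6 requires only symmetry, at the price of the two-standard-deviation condition. To our knowledge, it and Theorem 5 are the first polynomial-time guarantees for these problems that hold for arbitrary symmetric distributions.

Sum-of-squares methods cluster components with certifiably bounded moments [10, 11]. With a fixed number of moments, the separation they require grows as a power of $1/p$, whereas ours tends to $2$. We borrow from them the method of turning an identifiability proof into an algorithm through pseudo-expectations. Novikov et al. [12] use symmetry for moment-free robust location estimation, in semi-product and elliptical models. Arias-Castro and Jiang [13] estimate the largest symmetric component of a univariate density.

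The polytope $W_M$ is familiar from zonoid trimming [14] and robust estimation [15]. The exchange across a hyperplane in Lemma 1 is a cubic analogue of Chow's argument that a halfspace is determined by its mass and first moments [16].

## 8 Discussion

Our guarantees need an unskewed or symmetric majority. A feature that is skewed for unrelated reasons violates this assumption. Two minorities that mirror each other cancel, and the method does not detect them.

Theorem 3 proves sharpness for unskewed majorities and $p\le1/5$. We do not determine the exact threshold for $1/5<p<1/3$. Under the stronger assumptions of symmetry and a gap, Corollary 8 goes below the threshold for small $p$.

The results are theoretical, and we report no experiments. The program for $k=3$ has $O(n^6)$ variables, so practical use requires a faster solver. We also do not know whether the $d^3$ dependence in the sample size is necessary for efficient algorithms.

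## 9 Conclusion

When the majority is unskewed, a linearly separable minority beyond $2/\sqrt{1-3p}$ standard deviations is the smallest set whose deletion removes all skew. Linear programming finds this set in any dimension, and for rational $p\le1/5$ the threshold cannot be lowered. For symmetric majorities, the same principle extends to sampled data, missing groups and non-linear boundaries.
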